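# Self-Training under Expansion: An Optimal Uncertainty Coefficient, Attained in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for self-training in unsupervised domain adaptation often rest on an expansion assumption. For Cycle Self-Training, Liu, Wang and Long bound the target error by an objective in which the uncertainty of the model has weight at least $1/\min\{\epsilon,q\}$, where $(q,\epsilon)$ are the expansion parameters. This objective is non-convex even for a linear head, and their theorem gives no way to minimize it. We lower the weight to $O(1+L_f\xi/\epsilon)$, where $L_f$ is the Lipschitz constant and $\xi$ the neighborhood radius, and show that no learner can improve the order of $L_f\xi/\epsilon$. We then attain the improved bound efficiently. For norm-bounded linear heads on any bounded Lipschitz feature map, one semidefinite program suffices. Its time and sample size are polynomial in all parameters and independent of the dimension. For softmax heads and networks with a narrow first layer, a second algorithm attains the robustness form of the bound in time polynomial in the dimension, with no margin, moment or tail assumption.

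## 1 Introduction

In unsupervised domain adaptation (UDA), a learner receives labels from a source domain and must predict on a target domain from which it sees only inputs. Self-training uses these inputs by pushing the model toward confident predictions on them. The *expansion assumption* [23, 4] explains why this helps. If each class is well connected across the two domains, a model cannot change its prediction inside a class without being unstable on many points.

Liu, Wang and Long [17] make this precise for Cycle Self-Training (CST). Their main theorem bounds the target error in terms of the source error and the uncertainty of a Lipschitz model. It leaves two questions open. What is the right price of uncertainty? And can a model meeting the bound be found? Uncertainty penalties are non-convex, and the source-trained model may be useless as a starting point on the target. The guarantees of [23, 4] likewise concern global minimizers of non-convex problems.

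In this work, we address both questions with a transfer inequality that is *linear* in the quantities being learned, and so survives convex relaxation (Theorem 1). It has three consequences.

- **A sharper bound.** For Lipschitz probabilistic classifiers on a metric space, the weight $1/((1-2L_f\xi)\min\{\epsilon,q\})$ of [17] becomes at most $4+9L_f\xi/\epsilon$ (Theorem 2).
- **Fully polynomial time.** The key inequality behind this bound has a sum-of-squares proof of degree six. Hence, for linear heads, a semidefinite relaxation achieves the bound of the best head, with no multiplicative loss (Theorem 3).
- **Beyond linear heads.** In $\mathbb R^d$, we compete in time polynomial in $d$ with every classifier that depends on a fixed number of directions. Expansion replaces the tail assumptions that polynomial regression usually needs (Theorem 4).

Finally, a hard case shows that the order $L_f\xi/\epsilon$ is optimal for all learners, even with infinite data (Theorem 5).

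## 2 Preliminaries

Let $(\mathcal X,\mathrm{dist})$ be a complete separable metric space. The source $P$ and target $Q$ are distributions on $\mathcal X\times[K]$, $K\ge2$, with class conditionals $P_i,Q_i$. As in [17], $P(y=i)=Q(y=i)=:\pi_i$. Put $\mu_i=\frac12(P_i+Q_i)$ and $\mu=\sum_i\pi_i\mu_i$. We observe $n$ labeled i.i.d. source examples $\widehat P$ and $n$ unlabeled i.i.d. target examples $\widehat Q$.

Points at distance at most $\xi$ are *neighbors*. In particular, each point is its own neighbor. The set of all neighbors of points of $A$ is $\mathcal N(A)$.

**Definition 1 ($(q,\epsilon)$-constant expansion [23, 17]).** For every $i$ and every Borel set $A$ with $q<\mu_i(A)\le\frac12$,
$$\mu_i(\mathcal N(A)\setminus A)\ge\min\{\epsilon,\mu_i(A)\}.$$

We assume this throughout, with $\epsilon\le\frac14$ (one may always decrease $\epsilon$). The definition in [17] omits sets of mass exactly $\frac12$, but the proof there uses them. They are needed, since otherwise two distant atoms $P_i,Q_i$ would expand vacuously.

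A score function $f:\mathcal X\to\mathbb R^K$ predicts $\tilde f(x)=\arg\max_jf_j(x)$. Its errors are $\mathrm{Err}_P(f)$ and $\mathrm{Err}_Q(f)$. The error of a randomized classifier is averaged over its coins. Let $R(f)$ be the $\mu$-mass of points having a neighbor with a different prediction. We call $f$ *probabilistic* if its values are probability vectors, and then define its uncertainty as
$$U(f)=\mathbb E_\mu\big[1-\max_jf_j(x)\big].$$
When each $f_j$ is $L_f$-Lipschitz, we write $\lambda=L_f\xi>0$. The letter $C$ denotes absolute constants, which may change between occurrences.

### 2.1 Limitations of the Existing Guarantee

CST trains a source model $f_s$ and a target model $f_t$. Suppose their predictions disagree on $Q$-mass at most $c$. Theorem 1 of [17] is
$$\mathrm{Err}_Q(f_s)\le\mathrm{Err}_P(f_t)+c+2q+\frac{R(f_t)}{\min\{\epsilon,q\}}.\tag{1}$$
Theorem 2 of [17] is the finite-sample form of
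$$\mathrm{Err}_Q(f_s)\le\mathrm{Err}_P(f_t)+c+2q+\frac{1-\mathbb E_\mu\mathcal M(f_t(x))}{\tau},\qquad\tau=(1-2\lambda)\min\{\epsilon,q\},\tag{2}$$
where $\lambda<\frac12$ and $\mathcal M$ is the gap between the two largest scores. (There $\tau$ is printed without the parentheses. The value above is the one its proof gives.) Note that $U(f)\le1-\mathbb E_\mu\mathcal M(f(x))$.

Bound (2) charges a change of prediction for one layer of uncertain points, whereas a Lipschitz model must cross about $1/\lambda$ layers. Also, the right sides of (1) and (2) are non-convex: the average of two confident models can be completely uncertain.

## 3 Approach

### 3.1 The Double-Well Objective

For $\lambda\le\frac12$, define
$$H(a)=a^2(1-a)^2,\qquad\psi(a)=10a^3-15a^4+6a^5,\qquad\kappa=15\lambda(1+4\lambda^2).$$
Up to a constant, $H$ is the square of the binary Tsallis entropy of index 2. Since $\psi'=30H$, the sharpened score $\psi(f_j)$ changes appreciably only where the model is uncertain. Pairing a double-well potential with an antiderivative in this way goes back to Modica and Mortola [18].

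For $v\in\mathbb R^K$ let $\mathrm{ex}(v)=(\sum_j(v_j)_+-1)_+$. For $g,e:\mathcal X\to\mathbb R^K$ set
$$L_{\rm DW}(g,e)=\mathbb E_P(1-g_y(x))_++\mathbb E_Q\,\mathrm{ex}(g(x))+\frac{2\kappa}{\epsilon}\,\mathbb E_\mu\max_je_j(x).\tag{3}$$
This is convex in $(g,e)$. Its empirical version $\widehat L_{\rm DW}$ needs no target labels. For a score function, put $L_{\rm DW}(f)=L_{\rm DW}(\psi\circ f,H\circ f)$, with $\psi$ and $H$ applied coordinatewise.

The randomized classifier $[g]$ outputs $j$ with probability $g_j(x)_+/\max\{1,\sum_lg_l(x)_+\}$ and gives any remaining probability to label 1.

### 3.2 Semidefinite Relaxation

Let $\phi$ be a bounded 1-Lipschitz map from $\mathcal X$ to a Hilbert space. Consider the linear heads
$$\mathcal F_{\rm lin}=\{f:\ f_j(x)=\langle w_j,\phi(x)\rangle,\ \|w_j\|\le L_f\}.$$
The target head of CST, which is fitted to one-hot vectors by least squares, is linear in this sense.

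Let $w$ range over the span of the $2n$ observed features. A *pseudo-expectation* [16, 20, 1] is a linear functional $\tilde{\mathbb E}$ on polynomials in $w$ of degree at most six such that
$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}p^2\ge0\ \ (\deg p\le3),\qquad\tilde{\mathbb E}\big[(L_f^2-\|w\|^2)p^2\big]\ge0\ \ (\deg p\le2).$$

**Algorithm 1.**

1. For pseudo-expectations $\tilde{\mathbb E}_1,\dots,\tilde{\mathbb E}_K$, let $g_j(x)=\tilde{\mathbb E}_j\psi(\langle w,\phi(x)\rangle)$ and $e_j(x)=\tilde{\mathbb E}_jH(\langle w,\phi(x)\rangle)$.
2. Minimize $\widehat L_{\rm DW}(g,e)$ over them, to additive accuracy $n^{-1/2}$.
3. Output $[g]$.

Step 2 is a semidefinite program with $2K$ matrix constraints of order $O(n^3)$. It uses only inner products of features and never searches a neighborhood. All running times below may also depend polynomially on the bit length of the input.

## 4 Theoretical Analysis

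This section states the results. The proofs are in Appendix A.

### 4.1 A Sharper Bound under the Expansion Assumption

Call measurable $\ell,u:\mathcal X\to[0,1]$ a *bracket* if $\ell(x)\le u(x')$ for all neighbors $x,x'$.

**Theorem 1.** *Every bracket and every class $i$ satisfy*
$$\mathbb E_{Q_i}(1-\ell)\le\mathbb E_{P_i}(1-u)+2q+\frac1\epsilon\,\mathbb E_{\mu_i}(u-\ell).$$
*In particular, (1) holds with $\epsilon$ in place of $\min\{\epsilon,q\}$.*

Define
$$\Lambda=\frac{10}3+\frac{8\kappa}{27\epsilon}\le4+\frac{9\lambda}{\epsilon}.$$
As in [17], $\widehat{\mathcal R}(\mathcal F|_S)$ is the sum of the empirical Rademacher complexities of the $K$ coordinate classes of $\mathcal F$ on a sample $S$.

**Theorem 2.** *Let $\mathcal F$ be a class of probabilistic score functions with $L_f$-Lipschitz coordinates, and let $\lambda\le\frac12$. If $f_t\in\mathcal F$ and $f_s$ disagrees with it on $Q$-mass at most $c$, then*
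$$\mathrm{Err}_Q(f_s)\le\mathrm{Err}_P(f_t)+c+2q+\Lambda\,U(f_t).$$
*With probability at least $1-\delta$, this holds for all such pairs with $U(f_t)$ replaced by*
$$1-\mathbb E_{\frac12(\widehat P+\widehat Q)}\mathcal M(f_t(x))+\widehat{\mathcal R}(\mathcal F|_{\widehat P})+\widehat{\mathcal R}(\mathcal F|_{\widehat Q})+3\sqrt{\ln(4/\delta)/(2n)}.$$
*If $\lambda<\frac12$ and $\min\{\epsilon,q\}\le\frac1{10}$, then $\Lambda<1/\tau$.*

The terms $\mathrm{Err}_P(f_t)$ and $c$ are unchanged from (2), so any margin bounds for them still apply. The ratio of the new weight to the old one is at most $4\epsilon+9\lambda$.

### 4.2 The Bounds Are Attained in Polynomial Time

**Theorem 3.** *Let $\lambda\le\frac12$ and $B_\phi=\max\{1,L_f\sup_x\|\phi(x)\|\}$. Algorithm 1 runs in time polynomial in $n$ and $K$. With probability at least $1-\delta$, its output $\hat f$ satisfies*
$$\mathrm{Err}_Q(\hat f)\le\inf_{f\in\mathcal F_{\rm lin}}L_{\rm DW}(f)+2q+CK\Lambda B_\phi^5\sqrt{\frac{\ln(2/\delta)}n}.$$
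*Moreover, $L_{\rm DW}(f)\le\mathrm{Err}_P(f)+\Lambda U(f)$ whenever $f$ is probabilistic $\mu$-almost everywhere.*

Now let $\mathcal X=\mathbb R^d$ with the Euclidean metric, and let $1\le r\le d$. Let $\mathcal H_r$ contain all classifiers $h(x)=h_0(\Pi x)$, where $\Pi$ has $r$ orthonormal rows and $h_0:\mathbb R^r\to[K]$ is Borel. This covers softmax heads with arbitrary weights ($r\le K-1$) and networks of any depth whose first layer has width $r$.

**Theorem 4.** *Let $q\le\frac1{10}$ and $\alpha,\delta\in(0,1)$. There is an integer*
$$k\le\exp\Big(\frac{C\sqrt r}{\epsilon}\Big(r+\ln\frac K{\alpha\epsilon}\Big)\Big)$$
*and an algorithm with time and sample size polynomial in $(2d)^k/\delta$ whose randomized output $\hat f$ satisfies, with probability at least $1-\delta$,*
$$\mathrm{Err}_Q(\hat f)\le\inf_{h\in\mathcal H_r}\Big[\mathrm{Err}_P(h)+\frac{R(h)}\epsilon\Big]+2q+\alpha.$$

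**Main insights.** Neither algorithm minimizes a non-convex objective. Each optimizes over a convex set that contains, or approximates, every competitor. Theorem 1 applies to every point of that set, so the relaxed solution need not resemble any single competitor. In Theorem 4, expansion has a second use: it forces most of each class to have light tails that can be certified efficiently.

### 4.3 Hard Case for Every Learner

We place the source on two opposite corners of a square and most of the target on the other two. Thin chains of target points run along the sides. Either coordinate could then determine the label.

**Theorem 5.** *Let $\lambda\le\frac12$, $\epsilon\le\lambda/32$, $t\in(0,1)$ and $U_0=2t\epsilon/\lambda$. There are two three-class problems on a finite subset of $\mathbb R^4$, with the same $P$ and the same target input distribution, such that:*

- *both satisfy $(q,\epsilon)$-constant expansion for every $q>0$;*
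- *each has a probabilistic linear head $f$ with $\|w_j\|\le\lambda/\xi$, $\mathrm{Err}_P(f)=0$, $U_0/4\le U(f)\le U_0$ and $L_{\rm DW}(f)\le15t$;*
- *every learner has expected target error at least $t/4=\frac{\lambda}{8\epsilon}U_0$ on one of them.*

Letting $q\to0$ shows that $\Lambda$ is optimal up to a constant factor when $\epsilon\le\lambda/32$. Outside this range $\Lambda$ is bounded by an absolute constant. On these problems the last term of (2) is at least $t/(2\lambda)$, while ours is $O(t)$.

## 5 Related Work

**Self-Training under Expansion.** Wei et al. [23] introduced this form of expansion, and Cai et al. [4] applied it to subpopulation shift. Both prove finite-sample bounds for global minimizers. Lang et al. [15] bound the error of a given classifier under other variants of expansion, including classifiers that are robust only on average. These works use different assumptions from [17] and give no efficient training procedure.

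**Efficient Algorithms.** Frei et al. [10] prove convergence of self-training for rotationally symmetric two-component mixtures, starting from a sufficiently accurate pseudo-labeler. Cao and Vempala [5] find a margin halfspace without labels in affine images of product distributions. Chandrasekaran et al. [6] and Koehler and Wu [13] use polynomial regression [12] to learn low-dimensional concepts from labeled data under tail assumptions. We know of no published polynomial-time guarantee for UDA under Definition 1 alone.

**Techniques.** Theorem 1 is a coarea argument. Double-well energies were used for classification on graphs by Bertozzi and Flenner [2]. Turning sum-of-squares proofs into algorithms follows [16, 20, 1]. Theorem 4 adapts expander pruning (see [21]), Gaussian smoothing [9], and the worst-of-many augmentation loss [11]. Kothari and Steinhardt [14] showed that a Poincaré inequality yields certified moments. We include a short proof because we need explicit growth in the degree. Our approximation step uses complex analysis in the spirit of [3, 13].

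## 6 Conclusion

Under constant expansion, the weight of uncertainty in the target error bound can be lowered to $O(1+L_f\xi/\epsilon)$, and the term $L_f\xi/\epsilon$ is necessary. For linear heads, the resulting bound is attained in fully polynomial time. For low-dimensional classifiers, the robustness bound is attained in time polynomial in the dimension. It remains open whether the exponent in Theorem 4 can be made polynomial in $1/\epsilon$.

## A Details in Section 4

Neighborhoods of Borel sets are analytic, hence measurable for the completed measures. To apply expansion to a measurable set, we pass to a Borel subset of equal mass. A bar denotes clipping to $[0,1]$, and SoS means sum of squares.

### A.1 Proof of Theorem 1

We prove a version restricted to a subset, which Theorem 4 also needs. Fix a class $i$. A *separation* of $G\subseteq\mathcal X$ is a partition $G=A_0\sqcup B\sqcup A_1$ in which no point of $A_0$ is a neighbor of a point of $A_1$. Write
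$$m=\min\{\mu_i(A_0),\mu_i(A_1)\},\qquad b=\mu_i(B),\qquad z=1-\mu_i(G).$$
Call $G$ *admissible* if each of its separations satisfies
$$b\ge\epsilon(1-2q)\quad\text{or}\quad m+z\le q+b.\tag{4}$$

**Lemma 1 (Transfer).** *For admissible $G$ and any bracket,*
$$1-\mathbb E_{Q_i}[\mathbb 1_G\ell]\le\mathbb E_{P_i}[\mathbb 1_G(1-u)]+2q+\epsilon^{-1}\mathbb E_{\mu_i}[\mathbb 1_G(u-\ell)].$$

*Proof.* We claim that every separation satisfies
$$1-Q_i(A_1)-P_i(A_0)\le2q+b/\epsilon.\tag{5}$$
Under the first alternative of (4), the right side is at least 1. Under the second, use $P_i,Q_i\le2\mu_i$. If $A_0$ is the lighter side, then $1-Q_i(A_1)\le2(m+z+b)$. Otherwise $1-P_i(A_0)\le2(m+z+b)$. In both cases the left side of (5) is at most $2q+4b\le2q+b/\epsilon$.

For $t\in(0,1)$, the sets $A_0=G\cap\{u\le t\}$, $B=G\cap\{\ell\le t<u\}$ and $A_1=G\cap\{\ell>t\}$ form a separation. Integrate (5) over $t$. ∎

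*Proof of Theorem 1.* The set $G=\mathcal X$ is admissible. Indeed, if $m>q$, expansion applied to the lighter side gives $b\ge\min\{\epsilon,m\}$. Lemma 1 now gives the first claim.

For the second, take $u(x)=\mathbb 1\{\tilde f_t(x)=i\}$ and $\ell(x)=\mathbb 1\{\tilde f_t=i\text{ at all neighbors of }x\}$. Average over classes and use $\mathrm{Err}_Q(f_s)\le\mathrm{Err}_Q(f_t)+c$. ∎

### A.2 Proof of Theorem 2

We first show that $\psi\pm\kappa H$ produces a bracket, with a certificate of fixed degree.

**Lemma 2 (Degree-six certificate).** *For $0<\lambda\le\frac12$ there are SoS polynomials $s_0,s_1$ in $(a,a')$, of degrees at most 6 and 4, such that*
$$\kappa\big(H(a)+H(a')\big)-\psi(a)+\psi(a')=s_0+\big(\lambda^2-(a-a')^2\big)s_1.$$

*Proof.* In this proof put $h=a-a'$, $m=a+a'-1$, $z=m^2+h^2-1$ and $p=1+4\lambda^2\in[1,2]$. Direct expansion gives
$$V:=8\big(H(a)+H(a')\big)=z^2+4m^2h^2,$$
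$$J:=\frac12\int_{-1}^1\big(1-(m+\theta h)^2\big)^2d\theta=z^2+\frac43h^2-\frac45h^4.$$
The integral shows that $J$ is SoS. Since $\psi'=30H$, we have $\psi(a)-\psi(a')=\frac{15}8hJ$. So the polynomial in the lemma equals
$$\tfrac{15}8\big[\lambda(pV-J)+(\lambda-h)J\big].$$

The second summand has the required form, because
$$(\lambda-h)J=\frac J{2\lambda}\big[(\lambda-h)^2+(\lambda^2-h^2)\big].$$
For the first, substitute $m^2=z+1-h^2$ and complete the square:
$$pV-J=\Big(2\lambda z+\frac{ph^2}\lambda\Big)^2+\Big(-2p^2+\frac{26}5p-\frac{23}{15}\Big)h^2+\Big(\frac{p^2}{\lambda^2}+4p-\frac45\Big)h^2(\lambda^2-h^2).$$
The middle coefficient is concave in $p$ and equals $\frac53$ and $\frac{13}{15}$ at $p=1,2$, so it is positive. The last coefficient is positive as well. ∎

**Lemma 3 (Rounding).** *Suppose that $e_j\ge0$ and $g_j(x)-g_j(x')\le\kappa(e_j(x)+e_j(x'))$ for all $j$ and all neighbors $x,x'$. Then*
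$$\mathbb E_Q(1-\bar g_y)\le\mathbb E_P(1-g_y)_++2q+\frac{2\kappa}\epsilon\mathbb E_\mu\max_je_j,\tag{6}$$
*and $\mathrm{Err}_Q([g])\le L_{\rm DW}(g,e)+2q$.*

*Proof.* The functions $\ell=\overline{g_i-\kappa e_i}$ and $u=\overline{g_i+\kappa e_i}$ form a bracket with $\ell\le\bar g_i\le u$ and $u-\ell\le2\kappa e_i$. Theorem 1, averaged over classes, gives (6).

If $0\le a\le S$ and $S\ge1$, then $a/S\ge a-(S-1)$. Therefore, for any $g$,
$$\Pr\big([g](x)=i\big)\ge\bar g_i(x)-\min\{1,\mathrm{ex}(g(x))\}.\tag{7}$$
Together with (6), this gives the second claim. ∎

*Proof of Theorem 2.* Write $f=f_t$ and $v(x)=1-\max_jf_j(x)$. On $[0,1]$, $\psi(a)=\Pr(\mathrm{Bin}(5,a)\ge3)$. Thus $\psi(1-a)=1-\psi(a)$, and $\psi(a)\le5a/3$ by Markov's inequality. A correct prediction has $1-f_y=v$, and an incorrect one has $f_y\le v$. Also $H(a)\le\frac4{27}\min\{a,1-a\}$ on $[0,1]$. Hence
$$\big|\mathbb 1\{\tilde f\ne y\}-(1-\psi(f_y))\big|\le\tfrac53v,\qquad\max_jH(f_j)\le\tfrac4{27}v.\tag{8}$$
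By Lemma 2, inequality (6) applies to $g=\psi\circ f$ and $e=H\circ f$. With (8) it gives $\mathrm{Err}_Q(f)\le\mathrm{Err}_P(f)+2q+\Lambda U(f)$. Adding $c$ proves the first claim.

For the second we use two standard facts [19]. For a $[0,1]$-valued class, with probability $1-\delta/2$, every mean exceeds its empirical mean by at most twice the empirical Rademacher complexity plus $3\sqrt{\ln(4/\delta)/(2n)}$. The complexity of a pointwise maximum of classes is at most the sum of their complexities. Apply these to $v$ on each domain, average, and use $v\le1-\mathcal M(f)$.

Finally, let $a=2\lambda<1$ and $\min\{\epsilon,q\}\le\frac1{10}$. Then
$$\Lambda\tau\le\Big(\frac13+\frac{20}9a\Big)(1-a)+\frac{20}9a^3(1-a)\le\frac{529}{720}+\frac{15}{64}<1.\qquad∎$$

### A.3 Proof of Theorem 3

**Every feasible point transfers.** Let $x,x'$ be any neighbors, not necessarily in the sample. Let $D$ be the projection of $\phi(x)-\phi(x')$ onto the span of the observed features, so $\|D\|\le\xi$. Then
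$$\lambda^2-\langle w,D\rangle^2=\xi^2(L_f^2-\|w\|^2)+w^\top(\xi^2I-DD^\top)w,$$
and the last term is SoS. Substitute $a=\langle w,\phi(x)\rangle$ and $a'=\langle w,\phi(x')\rangle$ in Lemma 2 and apply $\tilde{\mathbb E}_j$. This gives $g_j(x)-g_j(x')\le\kappa(e_j(x)+e_j(x'))$. Also $e_j\ge0$, since $H$ is a square. By Lemma 3, every feasible point satisfies
$$\mathrm{Err}_Q([g])\le L_{\rm DW}(g,e)+2q.\tag{9}$$

**Uniform convergence.** The constraints give $\tilde{\mathbb E}\|w\|^{2a}\le L_f^{2a}$ for $a\le3$, by induction. For monomials $w_I,w_J$ of degrees $a,a'\le3$, positivity gives $(\tilde{\mathbb E}w_Iw_J)^2\le\tilde{\mathbb E}w_I^2\,\tilde{\mathbb E}w_J^2$. Summing over index tuples shows that $\|\tilde{\mathbb E}w^{\otimes l}\|\le L_f^l$ for $l\le6$.

So $x\mapsto\tilde{\mathbb E}\langle w,\phi(x)\rangle^l$ lies in the class $\{\langle T,\phi(\cdot)^{\otimes l}\rangle:\|T\|\le L_f^l\}$, which does not depend on the sample. This class is bounded by $B_\phi^l$ and has Rademacher complexity at most $B_\phi^l/\sqrt n$. Hence all $g_j,e_j$ lie in a fixed class with bound $CB_\phi^5$ and complexity $CB_\phi^5/\sqrt n$. The same holds for the coordinates of $\psi\circ f$ and $H\circ f$ when $f\in\mathcal F_{\rm lin}$.

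Write $g_y=\sum_j\mathbb 1\{y=j\}g_j$. Contraction, subadditivity for sums and maxima, and the Rademacher bound [19] now show that, with probability $1-\delta$,
$$|L_{\rm DW}-\widehat L_{\rm DW}|\le CK\Lambda B_\phi^5\sqrt{\ln(2/\delta)/n}\tag{10}$$
for all these pairs $(g,e)$.

**Comparison.** Given $f\in\mathcal F_{\rm lin}$, project each $w_j$ onto the span of the observed features. Evaluation at these projections is a feasible point with objective $\widehat L_{\rm DW}(f)$. The output therefore has objective at most $\widehat L_{\rm DW}(f)+n^{-1/2}$. Combining this with (9) and (10) proves the error bound.

If $f(x)$ is a probability vector, $\psi(f_j(x))$ is the probability that $j$ occurs at least three times in five draws from it. These events are disjoint, so $\mathrm{ex}(\psi(f(x)))=0$. Then (8) gives $L_{\rm DW}(f)\le\mathrm{Err}_P(f)+\Lambda U(f)$. ∎

### A.4 Proof of Theorem 4

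Rescale so that $\xi=1$. We will fit piecewise polynomials. The obstacle is that a $q$ fraction of each class may lie anywhere, and polynomials may be huge there. We show that the rest has certifiably light tails, and discard examples until the whole sample does.

Below, $Z$ and $Z_r$ are standard Gaussian vectors in $\mathbb R^d$ and $\mathbb R^r$, and $\Phi$ is the standard normal distribution function. For polynomials in $v\in\mathbb R^d$, we write $p\preceq p'$ if $p'-p$ is SoS. The SoS cone of a given degree is closed and convex, so expectations preserve $\preceq$.

#### A.4.1 A Core with Certified Moments

**Lemma 4 (Core).** *Each class has an admissible set $G_i$ with $\mu_i(G_i)\ge1-q$ whose separations all satisfy $b\ge\epsilon m$.*

*Proof.* Call a Borel set $O$ *weak* if $\mu_i(O)\le q$ and $\mu_i(\mathcal N(O))\le(1+2\epsilon)\mu_i(O)$. The empty set is weak, and so are increasing countable unions of weak sets. Starting from the empty set, choose at step $j$ a weak superset whose mass is within $1/j$ of the supremum over weak supersets. The union $O$ is weak and has no weak superset of larger mass.

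Put $G_i=O^c$, so that $z=\mu_i(O)\le q$. Let $A$ be the lighter side of a separation. We may assume $m>0$. Since $\mathcal N(A\cup O)\subseteq\mathcal N(O)\cup A\cup B$,
$$\mu_i(\mathcal N(A\cup O))\le(1+2\epsilon)z+m+b.$$
There are three cases.

- If $m+z\le q$, then (4) holds. The set $A\cup O$ is not weak, so $b>2\epsilon m$.
- If $q<m+z\le\frac12$, expansion gives $b+2\epsilon z\ge\min\{\epsilon,m+z\}$. So $b\ge\epsilon(1-2q)$ or $b\ge m$. Either implies both (4) and $b\ge\epsilon m$.
- If $m+z>\frac12$, let $A'=A\setminus\mathcal N(O)$. Its mass is at most $\frac12$ and at least $m-2\epsilon z>\frac14$. Also $\mathcal N(A')\setminus A'\subseteq B\cup(\mathcal N(O)\setminus O)$. Expansion gives $b\ge\epsilon(1-2q)$, which again implies both claims. ∎

Let $X\sim\nu_i:=\mu_i(\cdot\mid G_i)$ be independent of $Z$.

**Lemma 5 (Poincaré inequality).** *The vector $Y=X+Z$ has all moments, and $\mathrm{Var}\,F(Y)\le(14/\epsilon)^2\,\mathbb E\|\nabla F(Y)\|^2$ for locally Lipschitz $F$.*

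*Proof.* First let $F$ be bounded and Lipschitz. Put $T(x)=\mathbb EF(x+Z)$ and $D(x)=\mathbb E|F(x+Z)-T(x)|$. Pisier's Gaussian inequality [24] states that $D(x)\le\sqrt{\pi/2}\,\mathbb E\|\nabla F(x+Z)\|$.

For neighbors $x,x'$, the laws of $x+Z$ and $x'+Z$ share mass at least $2\Phi(-\frac12)>\frac12$. Integrating the triangle inequality over this common part gives $|T(x)-T(x')|\le2D(x)+2D(x')$. So for each real $t$, the sets $\{T+2D\le t\}$ and $\{T-2D>t\}$ define a separation of $G_i$. By Lemma 4,
$$\min\{\nu_i(T\le t),\nu_i(T>t)\}\le(1+1/\epsilon)\,\nu_i(T-2D\le t<T+2D).$$
Let $t_0$ be a median of $T(X)$. Integrating over $t$ gives $\mathbb E|T(X)-t_0|\le4(1+1/\epsilon)\mathbb ED(X)$. Hence
$$\mathbb E|F(Y)-t_0|\le(5+4/\epsilon)\,\mathbb ED(X)\le(7/\epsilon)\,\mathbb E\|\nabla F(Y)\|.$$
By Cheeger's inequality, such an $L^1$ inequality with constant $A$ implies the Poincaré inequality with constant $4A^2$. A Poincaré inequality implies exponential tails. See [7, 8] for both facts. ∎

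Given centers $o_1,\dots,o_K\in\mathbb R^d$, let $o(x)$ be the center nearest to $x$, with ties broken by index. Define the residual $\varrho(x)=x-o(x)$, and let $\bar x_i$ be the mean of $\nu_i$.

**Lemma 6 (Certified moments).** *Suppose $\|o_i-\bar x_i\|\le C/\epsilon$. There is $s=C'/\epsilon\ge1$, with $C'$ depending only on $C$, such that for $0<\sigma\le1$, odd $k$ and $1\le j\le k$,*
$$\|v\|^{2k-2j}\,\mathbb E\langle\varrho(X+\sigma Z),v\rangle^{2j}\preceq K(sj)^{2j}\|v\|^{2k}.$$

*Proof.* Let $V$ be the difference of two independent copies of $Y$. It is symmetric, and by tensorization it has Poincaré constant at most $A=392/\epsilon^2$. Put $M_j=\|v\|^{2k-2j}\mathbb E\langle V,v\rangle^{2j}$.

For odd $j$, each $F_T(y)=\langle T,y^{\otimes j}\rangle$ has mean zero under $V$. So $A\,\mathbb E\|\nabla F_T(V)\|^2-\mathbb EF_T(V)^2$ is a positive semidefinite quadratic form in $T$. Substituting $T=v^{\otimes j}$ gives $M_j\preceq Aj^2M_{j-1}$.

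For even $j$ with $2\le j<k$, put $a=A(j+1)^2$. Then
$$a^2M_{j-1}-2aM_j+M_{j+1}=\|v\|^{2k-2j-2}\,\mathbb E\Big[\langle V,v\rangle^{2j-2}\big(a\|v\|^2-\langle V,v\rangle^2\big)^2\Big]\succeq0.$$
The odd case gives $M_{j+1}\preceq aM_j$, so $M_j\preceq aM_{j-1}$. By induction, $M_j\preceq(4Aj^2)^j\|v\|^{2k}$.

Nonnegative binary forms are SoS. Thus the tangent inequality $a^{2j}\ge a_0^{2j}+2ja_0^{2j-1}(a-a_0)$ and the inequality $(a+a_0)^{2j}\le2^{2j-1}(a^{2j}+a_0^{2j})$ hold in the order $\preceq$. Let $X_\sigma=X+\sigma Z$. The vector $X_\sigma-\bar x_i$ is a conditional expectation of a copy of $V$, so the tangent inequality gives
$$\mathbb E\langle X_\sigma-\bar x_i,v\rangle^{2j}\preceq\mathbb E\langle V,v\rangle^{2j}.$$

If $o(x)=o_l\ne o_i$, then $\|o_l-o_i\|\le2\langle x-o_i,v_l\rangle$, where $v_l$ is the unit vector along $o_l-o_i$. Summing the moment bounds in these fewer than $K$ directions gives $\mathbb E\|o(X_\sigma)-\bar x_i\|^{2j}\le K(Cj/\epsilon)^{2j}$. Finally write $\varrho(X_\sigma)=(X_\sigma-\bar x_i)+(\bar x_i-o(X_\sigma))$. Apply the second binary inequality and $\langle w,v\rangle^{2j}\preceq\|w\|^{2j}\|v\|^{2j}$. ∎

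#### A.4.2 Polynomial Approximation

Only finitely many moments will be certified. We therefore bound approximation errors by the polynomial $\gamma_k(t)=1+\sum_{j=1}^k(t/j)^{2j}$.

**Lemma 7 (Plane waves).** *Let $\zeta\in(0,1)$, $\Theta\ge0$ and $k\ge4e^{5\Theta}(5\Theta+\ln(3/\zeta))$. For $\theta\in[0,\Theta]$ there are complex polynomials $p_\theta$ of degree at most $k$, continuous in $\theta$, with $|e^{\mathrm i\theta t}-p_\theta(t)|\le\zeta\gamma_k(t)$ for all real $t$.*

*Proof.* On the unit disk, $\varphi(w)=\frac{2\mathrm i}{\pi e}\log\frac{1+w}{1-w}$ satisfies $\varphi(0)=0$ and $|\mathrm{Re}\,\varphi|<1/e$. Expand $e^{t\varphi(w)}=\sum_ja_j(t)w^j$. Each $a_j$ is a polynomial of degree at most $j$, and Cauchy's estimate gives $|a_j(t)|\le e^{|t|/e}$.

At $w_0=\tanh(\pi e\theta/4)$ we have $\varphi(w_0)=\mathrm i\theta$ and $1-w_0\ge e^{-5\Theta}$. So $p_\theta=\sum_{j\le k}a_jw_0^j$ has error at most
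$$e^{|t|/e}\,\frac{w_0^{k+1}}{1-w_0}\le\frac\zeta3\,e^{|t|/e}.$$
For $|t|\le ek$, the term of $\gamma_k$ with index $\lfloor|t|/e\rfloor$ shows that $e^{|t|/e}\le3\gamma_k(t)$. This proves the claim on that interval, where also $|p_\theta|\le e^k$.

For $|t|=eka$ with $a\ge1$, the extremal property of Chebyshev polynomials gives $|p_\theta(t)|\le(2a)^ke^k$, while $\gamma_k(t)\ge(ea)^{2k}$. The error is then at most $2(2/e)^k\gamma_k(t)\le\zeta\gamma_k(t)$. ∎

We now fix the parameters:
$$\eta=\frac{\alpha\epsilon}{15},\qquad\Gamma=r+\ln\frac K\eta,\qquad\sigma=\frac1{20\sqrt\Gamma},\qquad\beta=\Phi\Big(-\frac1{2\sigma}\Big),\qquad M=\lceil e^{63\Gamma}\rceil.$$
We have $e^{-62\Gamma}\le\beta\le e^{-50\Gamma}$, and $\Pr(\|Z_r\|>\sqrt r+t)\le e^{-t^2/2}$ for $t\ge0$. It follows that each of
$$\beta,\qquad(1-\beta)^M,\qquad\Pr(\sigma\|Z_r\|>\tfrac14),\qquad M\Pr(\sigma\|Z_r\|>\tfrac34)\tag{11}$$
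is at most $\eta$. With $s$ from Lemma 6, put
$$\varsigma=\frac{\eta^2}{18K^2M},\qquad T=1+2s\sqrt{r/\varsigma},\qquad\zeta=\frac\varsigma2\Big(\frac\sigma T\Big)^r,\qquad\Omega=\frac{\sqrt r+\sqrt{2\ln(1/\zeta)}}\sigma.$$
Let $k$ be the least odd integer allowed by Lemma 7 with $\Theta=2s\Omega$. Since $\ln(1/\zeta)=O(r\Gamma)$ and $\Omega=O(\sqrt r\,\Gamma)$, it obeys the bound in Theorem 4. Also $k\ge\Gamma$.

Let $\mathcal V$ be the space of functions $\mathbb R^d\to\mathbb R^K$ that are polynomials of degree at most $k$ on each nearest-center cell. Define the SoS form
$$S_x(v)=\|v\|^{2k}+\sum_{j=1}^k\frac{\langle\varrho(x),v\rangle^{2j}\|v\|^{2k-2j}}{(2sj)^{2j}}.$$
For unit $v$ it equals $\gamma_k(\langle\varrho(x),v\rangle/2s)$.

**Lemma 8 (Approximating a competitor).** *Let $h(x)=h_0(\Pi x)$, and let $\Delta(x)$ be the average of $S_x(v)$ over unit vectors $v$ in the row space of $\Pi$. There are $g^*\in\mathcal V$ and $\Psi:\mathbb R^d\to[0,1]^K$ such that $\sum_j\Psi_j\le1$ and $\|g^*(x)-\Psi(x)\|_\infty\le\varsigma\Delta(x)$ everywhere. Whenever $h$ is constant within distance $\frac14$ of $x$,*
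$$\Psi_{h(x)}(x)\ge1-\eta-\varsigma\Delta(x).$$

*Proof.* Set
$$\Psi_j(x)=\Pr\big(h_0(\Pi x+\sigma Z_r)=j,\ \|\Pi\varrho(x)+\sigma Z_r\|\le T\big).$$
If $\|\Pi\varrho(x)\|\le T-1$, the last claim follows from (11). Otherwise it is trivial, since $\Delta(x)\ge\|\Pi\varrho(x)\|^2/(4s^2r)\ge1/\varsigma$.

Fix a cell and put $w=\Pi\varrho(x)$. As a function of $w$, $\Psi_j$ is the Gaussian convolution of the indicator of a subset of the ball of radius $T$. Fourier inversion gives
$$\Psi_j(x)=\mathbb E_{\theta\sim N(0,\sigma^{-2}I_r)}\big[a(\theta)e^{\mathrm i\langle\theta,w\rangle}\big],\qquad|a(\theta)|\le(T/\sigma)^r.$$
Discard the event $\|\theta\|>\Omega$, which has probability at most $\zeta$. Elsewhere replace the exponential by $p_{2s\|\theta\|}\big(\langle\theta,w\rangle/(2s\|\theta\|)\big)$. Let $g_j^*$ be the real part of the result. The direction of $\theta$ is uniform, so Lemma 7 bounds the error by $(T/\sigma)^r\zeta(1+\Delta(x))\le\varsigma\Delta(x)$. ∎

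#### A.4.3 Algorithm and Analysis

Augment each example to $\mathbf z=(x,y,x^1,\dots,x^M)$, where the $x^m$ are independent draws of $x+\sigma Z$. The label stays hidden for target examples. Put
$$S_{\mathbf z}=\frac1M\sum_mS_{x^m},\qquad\mathrm{osc}(g;\mathbf z)=\max_{j,m,m'}\big(g_j(x^m)-g_j(x^{m'})\big).$$
The loss is
$$\mathcal L(g;\mathbf z)=\begin{cases}\max_m(1-g_y(x^m))_++\big(\frac1{2\epsilon}-1\big)\,\mathrm{osc}(g;\mathbf z)&\text{on the source},\\[3pt]\mathrm{ex}(g(x^1))+\frac1{2\epsilon}\,\mathrm{osc}(g;\mathbf z)&\text{on the target}.\end{cases}$$
Write $\mathrm{avg}$ for the average over the $2n$ augmented examples.

We use the following result of [22]. Suppose at least three quarters of a point set form a subset with covariance at most $a^2I$. Then a polynomial-time algorithm estimates the mean of that subset to Euclidean error $O(a)$.

**Algorithm 2.**

1. On a separate source sample of size $n$, run this estimator on each class to obtain $o_i$. Set $o_i=0$ if it returns nothing within its time bound.
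2. Over $\omega_{\mathbf z}\in[0,1]$ and $\vartheta\ge0$, maximize $\mathrm{avg}\,\omega_{\mathbf z}-\frac{\eta}{3K}\vartheta$ to additive accuracy $\eta$, subject to $\mathrm{avg}\,\omega_{\mathbf z}S_{\mathbf z}\preceq\vartheta\|v\|^{2k}$.
3. Find $\hat g\in\mathcal V$ minimizing $\widehat{\mathcal L}(g)=\frac1n\sum_{\mathbf z}\omega_{\mathbf z}\mathcal L(g;\mathbf z)$.
4. Output $\hat f(x)=[\hat g](x+\sigma Z)$.

Step 2 is a semidefinite program and Step 3 is a linear program. We take $n=\lceil(2d)^{Ck}/\delta\rceil$. Since $k\ge\Gamma$, this dominates any fixed polynomial in $d^k,k,K,M,1/\eta$ for large enough $C$. The running time is polynomial in $n$.

Call class $i$ *heavy* if $\pi_i\ge\eta/K$. Let $\chi(\mathbf z)$ indicate that $y$ is heavy and $x\in G_y$. Define $\mathcal L^\circ=\chi\min\{\mathcal L,1/\epsilon\}$.

**Lemma 9 (Transfer with noise).** *For every Borel $g$, the classifier $x\mapsto[g](x+\sigma Z)$ has target error at most*
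$$\mathbb E_P\mathcal L^\circ(g;\mathbf z)+\mathbb E_Q\mathcal L^\circ(g;\mathbf z)+2q+3\eta/\epsilon.$$

*Proof.* Fix a heavy class $i$ and let $W_x=\bar g_i(x+\sigma Z)$. Define the quantiles
$$\ell(x)=\min\{t:\Pr(W_x\le t)\ge\beta\},\qquad u(x)=\max\{t:\Pr(W_x\ge t)\ge\beta\}.$$
Suppose neighbors had $\ell(x)>t>u(x')$. Then $\Pr(W_{x'}\le t)-\Pr(W_x\le t)>1-2\beta$. But the two Gaussians have total variation distance at most $1-2\beta$. So $(\ell,u)$ is a bracket, and Lemma 1 can be written as
$$1-\mathbb E_{Q_i}[\mathbb 1_{G_i}\ell]\le\mathbb E_{P_i}\Big[\mathbb 1_{G_i}\Big(1-\ell+\big(\tfrac1{2\epsilon}-1\big)(u-\ell)\Big)\Big]+\tfrac1{2\epsilon}\mathbb E_{Q_i}[\mathbb 1_{G_i}(u-\ell)]+2q.$$
Conditionally on $x$, (11) gives
$$\mathbb EW_x\ge\ell-\eta,\qquad\mathbb E\min_m\bar g_i(x^m)\le\ell+\eta,\qquad\mathbb E\max_m\bar g_i(x^m)\ge u-\eta.$$
Substitute these and apply (7) at $x^1$. The added error is at most $2\eta+2\eta(1/\epsilon-1)=2\eta/\epsilon$. The resulting clipped losses are at most $\min\{\mathcal L,1/\epsilon\}$. Sum over heavy classes with weights $\pi_i$. The other classes have total mass at most $\eta$. ∎

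*Proof of Theorem 4.* Fix $h\in\mathcal H_r$ within $\alpha/15$ of the infimum. Each of the following four steps fails with probability at most $\delta/4$.

**Centers.** We have $P_i(G_i)\ge\frac45$ and $P_i(\cdot\mid G_i)\le\frac52\nu_i$. By Lemma 5, this conditional law has second-moment matrix at most $C\epsilon^{-2}I$ about $\bar x_i$, and $\mathbb E\|x-\bar x_i\|^4\le Cd^2\epsilon^{-4}$.

By Chebyshev's inequality, in each heavy class at least three quarters of the sample lies in $G_i$, and those points have second-moment matrix at most $C\epsilon^{-2}I$ about $\bar x_i$. This bounds both their covariance and the distance from their mean to $\bar x_i$. So $\|o_i-\bar x_i\|\le C/\epsilon$ for all heavy classes. Condition on these centers from now on.

**Weights.** By Lemma 6, $\mathbb E\,\mathrm{avg}\,\chi S_{\mathbf z}\preceq2K\|v\|^{2k}$. With respect to $v^{\otimes k}$, the form $S_x$ has Gram matrix
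$$I^{\otimes k}+\sum_{j=1}^k(2sj)^{-2j}\big(\varrho(x)\varrho(x)^\top\big)^{\otimes j}\otimes I^{\otimes(k-j)}.$$
Lemma 6, applied with a larger odd degree, gives $\mathbb E\|\varrho(X+\sigma Z)\|^{4j}\le Kd^{2j}(2sj)^{4j}$ on a heavy core. The Frobenius norm of this matrix therefore has second moment at most $K(k+1)^2d^{2k}$ there. By Chebyshev's inequality, the Gram matrix of $\mathrm{avg}\,\chi S_{\mathbf z}$ is within Frobenius distance 1 of its mean. Hence
$$\mathrm{avg}\,\chi S_{\mathbf z}\preceq3K\|v\|^{2k}.$$
Each $S_{\mathbf z}$ is SoS, so $(\omega+\chi(1-\omega),\vartheta+3K)$ is feasible in Step 2. So is $(0,0)$. Comparing the computed solution with these two points gives
$$\mathrm{avg}\,\chi(1-\omega)\le2\eta,\qquad\vartheta\le6K/\eta.\tag{12}$$

**The competitor.** Take $\Psi,g^*,\Delta$ from Lemma 8, and let $E_{\mathbf z}=\varsigma\sum_m\Delta(x^m)$. Averaging the constraint of Step 2 over unit vectors in the row space of $\Pi$ gives
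$$\mathrm{avg}\,\omega E_{\mathbf z}\le\varsigma M\vartheta\le\eta/(3K).$$
Call $\mathbf z$ *bad* if $h$ is not constant on the neighbors of $x$, or if $\|\Pi(x^m-x)\|>\frac34$ for some $m$. By (11) and Hoeffding's inequality, the fraction of bad examples is at most $R(h)+2\eta$, and the empirical source error of $h$ is at most $\mathrm{Err}_P(h)+\eta$.

We always have $\mathcal L(\Psi;\mathbf z)\le\frac1{2\epsilon}$. If $\mathbf z$ is not bad, then $\Psi_{h(x)}(x^m)\ge1-\eta-E_{\mathbf z}$ for all $m$, so $\mathrm{osc}(\Psi;\mathbf z)\le\eta+E_{\mathbf z}$. Replacing $\Psi$ by $g^*$ changes the loss by at most $KE_{\mathbf z}/\epsilon$. Thus
$$\mathcal L(g^*;\mathbf z)\le\mathbb 1\{\text{source},\,h(x)\ne y\}+\frac{\mathbb 1\{\text{bad}\}+\eta+(2K+1)E_{\mathbf z}}{2\epsilon}.$$
Summing with weights $\omega_{\mathbf z}/n$ gives
$$\widehat{\mathcal L}(\hat g)\le\widehat{\mathcal L}(g^*)\le\mathrm{Err}_P(h)+R(h)/\epsilon+5\eta/\epsilon.\tag{13}$$

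**Generalization.** The space $\mathcal V$ has dimension at most $D=K^2(d+1)^k$. For each $\mathbf z$, the loss is a maximum of at most $N=2^{K+1}KM^3$ affine functions of the coefficients of $g$. Counting sign patterns of hyperplane arrangements bounds the pseudo-dimension of $\{\mathcal L^\circ(g;\cdot):g\in\mathcal V\}$ by $O(D\log N)$.

These functions take values in $[0,1/\epsilon]$. By the pseudo-dimension bound [19], their empirical and true means differ uniformly by $O\big(\epsilon^{-1}\sqrt{(D\log N\log n+\log(8/\delta))/n}\big)$ on each domain, which is at most $\eta/\epsilon$. Together with (12), this gives
$$\mathbb E_P\mathcal L^\circ(\hat g;\mathbf z)+\mathbb E_Q\mathcal L^\circ(\hat g;\mathbf z)\le\widehat{\mathcal L}(\hat g)+6\eta/\epsilon.$$

Lemma 9 and (13) now yield $\mathrm{Err}_Q(\hat f)\le\mathrm{Err}_P(h)+R(h)/\epsilon+2q+14\eta/\epsilon$. Since $\eta/\epsilon=\alpha/15$, the theorem follows. ∎

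### A.5 Proof of Theorem 5

Let $m$ be the least odd integer with $m\ge\sqrt2/\lambda$. Then $m\ge3$ and $m-1\le2/\lambda$. Put $D=m\xi$. Take the $4m$ points spaced $\xi$ apart on the boundary of $[0,D]^2$, including the corners, and embed them as $(x_1,x_2,D,0)$. Add the point $(0,0,0,D)$, which has label 3 and mass $1-t$ in both domains.

The source puts mass $t/2$ on each of the corners $(0,0)$ and $(D,D)$. The target puts mass $2\epsilon t$ on each non-corner point, for a total of $8(m-1)\epsilon t\le t/2$. It splits its remaining mass equally between $(0,D)$ and $(D,0)$.

In problem $a\in\{1,2\}$, a point of the square has label 2 if $x_a>D/2$ and label 1 otherwise. The labeled source is the same in both problems. By symmetry, labels 1 and 2 each have mass $t/2$ in each domain.

**Expansion.** For $i\in\{1,2\}$, the support of $\mu_i$ is a path of neighbors, each of mass at least $2\epsilon$. A set with mass in $(0,\frac12]$ contains some but not all of them, so it gains mass at least $2\epsilon$. Class 3 is a single atom and has no such set.

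**The heads.** In problem $a$ take $f(x)=(x_3-x_a,\ x_a,\ x_4)/D$. It is probabilistic, makes no errors, and has weight norms at most $\sqrt2/D\le\lambda/\xi$. It is one-hot except at the $2(m-1)$ points with $0<x_a<D$, each of $\mu$-mass $\epsilon t$. Hence
$$U(f)=2\epsilon t\sum_{j=1}^{m-1}\frac{\min\{j,m-j\}}m=\epsilon t\,\frac{m^2-1}{2m}\in\Big[\frac{U_0}4,\,U_0\Big].$$
The first two terms of (3) vanish. Since $H\le\frac1{16}$ on $[0,1]$ and $\kappa\le30\lambda$,
$$L_{\rm DW}(f)\le\frac{60\lambda}{\epsilon}\cdot\frac1{16}\cdot\frac{4\epsilon t}\lambda=15t.$$

**The lower bound.** The two problems give different labels to $(0,D)$ and to $(D,0)$, which together have target mass at least $t/2$. So the two errors of any classifier sum to at least $t/2$. A learner's output has the same distribution in both problems. Its expected error is therefore at least $t/4$ on one of them. ∎

## B Limitations

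Our algorithms replace the CST iteration, and we do not prove that the iteration itself converges. They keep the feature map fixed and output randomized classifiers outside the competitor class. Their sample bounds are larger than the usual ones for exact empirical minimization. Theorem 3 is informative when some linear head has nearly one-hot outputs. Theorem 4 drops that requirement, but it needs the Euclidean metric and $q\le\frac1{10}$, and its exponent is very large. We report no experiments and make no claim of practical speed.
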